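# Testing Large-Scale Linear Systems: Size Control for Every Coefficient Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Santos, Shaikh, and Torgovitsky introduced a bootstrap test of whether $p$ linear equations with known coefficients have a non-negative solution. Their size guarantee rests on an anti-concentration condition that depends on the coefficient matrix. To cover all matrices, it requires $p^8/n\to0$ and a bandwidth with $p\lambda_n\to0$, up to logarithms. We show that the same test controls size for every matrix when $\sqrt p\,\lambda_n\to0$, and that this threshold is exact. At the rule-of-thumb bandwidth, the size can tend to one. We then give a simpler critical value that controls size for every matrix whenever $\lambda_n\to0$. With nonrandom weights, both results hold under $p^2/n\to0$ for data such as cell frequencies, and under $p^{3/2}\log^3p/n\to0$ for symmetric or light-tailed data. Examples show that the exponent $2$ is sharp in the first case and that $3/2$ is sharp for symmetric data.

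**Keywords:** linear programming, moment inequalities, anti-concentration, exchangeable bootstrap, uniform inference.

## 1 Introduction

Let $\{Z_i\}_{i=1}^n$ be an i.i.d. sample from $P\in\mathbf P$, let $A$ be a known $p\times d$ matrix, and let $\beta(P)\in\mathbf R^p$ be estimable. We are concerned with tests of

$$H_0:\ P\in\mathbf P_0\equiv\{P\in\mathbf P:\beta(P)=Ax\text{ for some }x\ge0\}.\tag{1}$$

Fang, Santos, Shaikh, and Torgovitsky (2023), henceforth FSST, test (1) with a statistic and a bootstrap critical value that are both computed by linear programming. A bandwidth $\lambda_n$ governs how far the critical value adapts to slack inequalities. Their main result (Theorem 4.2 in the arXiv version, whose numbering we use) gives uniform asymptotic level $\alpha<1/2$ provided

$$\xi_n\to0\qquad\text{and}\qquad \xi_n\sup_{P\in\mathbf P}\frac{\mathrm{med}(P)+\bar\sigma(P)}{\underline\sigma^2(P)}\to0 .\tag{2}$$

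Here $\xi_n$ is the largest of two coupling rates and $\lambda_n\sqrt{\log(1+p)}$. The quantities $\bar\sigma(P)$ and $\underline\sigma(P)$ are the largest and smallest nonzero standard deviations attached to the extreme points of their linear programs, and $\mathrm{med}(P)$ is the median of the centered Gaussian version of the statistic. These quantities are hard to evaluate. The bounds that FSST give for all $A$ turn (2) into $p^8/n\to0$ and $p\lambda_n\to0$, up to logarithms.

We first show that their test is valid for every $A$ and every $\alpha\in(0,1)$ when $\sqrt p\,\lambda_n\to0$, with no condition on $\underline\sigma(P)$. The key observation is that the error which their restricted estimator introduces into the critical value is proportional to the test statistic itself. Anti-concentration is then needed only on a multiplicative scale, where it follows from convexity. This also permits much faster growth of $p$, and it covers the general weighting functions for which FSST conjecture validity.

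We next show that the threshold is exact. There are systems for which the test over-rejects whenever $\sqrt p\,\lambda_n$ has a positive limit. In these systems the rule-of-thumb bandwidth of FSST rejects a true null with probability tending to one, even if $p$ is a small power of $n$. The second part of (2) therefore cannot simply be dropped.

Finally, we remove the threshold by changing the critical value. The new critical value uses the estimation error in $\beta(P)$ as part of the bootstrap noise. It needs no restricted estimator, still costs one linear program per draw, and is valid for every $A$ and every sequence $\lambda_n\to0$.

Other tests applicable to (1) include those of Kitamura and Stoye (2018), Andrews, Roth, and Pakes (2023), and Cox and Shi (2023), whose theory keeps the dimensions fixed. Goff and Mbakop (2025) let $A$ grow, but bound the number of estimated coordinates and impose an anti-concentration assumption. Bai et al. (2026) allow rapidly growing dimensions and unknown coefficients with a different test, which selects one inequality on part of the sample and tests it on the rest. We know of no earlier improvement of (2) for the test of FSST. Our new critical value resembles an uncentered, variance-corrected version of the numerical delta method of Hong and Li (2018).

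Our anti-concentration lemma uses an argument of Nazarov (2003). For maxima of centered Gaussian vectors, Vijaykumar (2026) gives a related bound that is free of the smallest variance. We also need normal approximation over convex sets, for which Ling (2026) and Zhilova (2026) have removed the dimensional factor from earlier bounds such as that of Bentkus (2003); see also Fang and Koike (2024). We use Ling's theorem under third moments. For higher moments we prove the version we need, and claim no novelty for that auxiliary step.

Section 2 describes two leading settings and Section 3 collects the geometry. Section 4 establishes size control, and Section 5 shows that its conditions are sharp. Proofs are in the Appendix.

## 2 Applications

FSST map many empirical models into (1). Two kinds of data illustrate our rate conditions.

**Example 2.1 (Cell Frequencies).** In discrete choice and treatment effect models, the unknown coordinates of $\beta(P)$ are often cell probabilities. Suppose each is at least $c/p$. A standardized observation then has squared Euclidean norm at most $p/c$. With equally likely cells its largest coordinate is of order $\sqrt p$, and this quantity enters $\xi_n$. With studentized weights, the theorem of FSST then requires $p^5/n\to0$ for the most favorable $A$ and $p^{11}/n\to0$ to cover all $A$, up to logarithms. ∎

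**Example 2.2 (Sample Moments).** In mixture models, $\beta(P)$ consists of the mean of a function of $Z$ and some known coordinates. Suppose all standardized linear combinations of this function have bounded sixth moments. The theorem of FSST requires at least $p^2/n\to0$, whatever the matrix $A$. ∎

## 3 Geometry of the Test Statistic

We write $|\cdot|$ for the entrywise Euclidean norm of a vector, matrix, or tensor. The standard normal law is $\gamma$, and $G$ is a vector with that law. All convex sets are taken to be Borel. Let $R$ be the range of $A$, let $\Pi_R$ be the projection onto $R$, and set

$$\mathcal C\equiv\{Ax:x\ge0\},\qquad \mathcal K\equiv\{t\in R:A't\le0\}.$$

By Farkas' lemma, $y\in R$ belongs to $\mathcal C$ if and only if $\langle t,y\rangle\le0$ for all $t\in\mathcal K$.

Given seminorms $\omega^{\rm e},\omega^{\rm i}$ on $\mathbf R^p$, which we call weights, define

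$$H^{\rm e}(y)\equiv\sup\{\langle t,y\rangle:\omega^{\rm e}(t)\le1\},\qquad H^{\rm i}(y)\equiv\sup\{\langle t,y\rangle:t\in\mathcal K,\ \omega^{\rm i}(t)\le1\},$$

and $H(y^{\rm e},y^{\rm i})\equiv H^{\rm e}(y^{\rm e})\vee H^{\rm i}(y^{\rm i})$. The function $H$ is sublinear, takes values in $[0,\infty]$, and vanishes on $\{0\}\times\mathcal C$. Hence

$$\lambda\mapsto H(y+\lambda\mu)\ \text{ is nonincreasing on }[0,\infty)\text{ for every }\mu\in\{0\}\times\mathcal C.\tag{3}$$

The first lemma identifies $H^{\rm i}$ as a distance to $\mathcal C$.

**Lemma 3.1.** *Let $y\in R$ and $\tau\in[0,\infty)$. Then $H^{\rm i}(y)\le\tau$ if and only if some $w\in R$ satisfies $y-w\in\mathcal C$ and $|\langle t,w\rangle|\le\tau\omega^{\rm i}(t)$ for all $t\in R$.*

The second lemma replaces the anti-concentration condition in (2). For a convex $h:\mathbf R^k\to[0,\infty)$ with $h(0)=0$, define

$$\kappa(h)\equiv\sup_{t>0,\ \theta>1}\frac{P(t<h(G)\le\theta t)}{\log\theta}.$$

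**Lemma 3.2.** *(i) $\kappa(h)\le\sqrt{k/2}$. (ii) If $h(x)=0\vee\max_{l\le N}(\langle v_l,x\rangle-a_l)$ with $v_l\neq0$ and $a_l\ge0$, then $\kappa(h)\le E[U+U^2]$, where $U\equiv0\vee\max_{l\le N}\langle v_l,G\rangle/|v_l|$.*

## 4 The Test

All objects may depend on $n$. Probability statements are uniform in $P\in\mathbf P_0$, and "w.p.a.1" means with probability approaching one. We write $P^*$ for probability conditional on the data.

### 4.1 The Test Statistic

Let $\hat\beta_n$ estimate $\beta(P)$, let $\hat x_n^\star$ estimate the minimum norm solution $A^\dagger\beta(P)$, and put

$$\mathbb Y_n\equiv\sqrt n\,(\hat\beta_n-A\hat x_n^\star,\ A\hat x_n^\star),\qquad \mu_n(P)\equiv(0,\ \sqrt n\beta(P)).$$

Let $\hat H$ be the function $H$ built from possibly estimated weights $\hat\omega^{\rm e},\hat\omega^{\rm i}$. The test statistic is

$$T_n\equiv\hat H(\mathbb Y_n).$$

The statistic of FSST is the case $\hat\omega^{\rm j}(t)=\|\hat\Omega_n^{\rm j}t\|_1$. To see this, substitute $t=(AA')^\dagger s$ in their inequality program and use $A^\dagger=A'(AA')^\dagger$.

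### 4.2 The Distribution

Let $\hat{\mathbb G}_n$ be a bootstrap version of $\mathbb Y_n-\mu_n(P)$, computed from the data and from multipliers $\{W_{i,n}\}_{i=1}^n$. Put $w_i\equiv W_{i,n}-\bar W_n$. Our assumptions involve a fixed integer $m\ge3$.

**Assumption 4.1.** For each $P\in\mathbf P_0$ there are $k=k(P)\le2p$, a $2p\times k$ matrix $\Gamma=\Gamma(P)$, and vectors $X_i=X(Z_i,P)\in\mathbf R^k$ with mean zero and identity covariance such that, w.p.a.1, $\mathbb Y_n=\mu_n(P)+\Gamma S_n$ and $\hat{\mathbb G}_n=\Gamma S_n^*$. Here

$$S_n=\frac1{\sqrt n}\sum_{i=1}^nX_i+\Delta_n,\qquad S_n^*=\frac1{\sqrt n}\sum_{i=1}^nw_iX_i+\Delta_n^*,\qquad |\Delta_n|+|\Delta_n^*|=o_P(k^{-1/4}).$$

**Assumption 4.2.** The multipliers are exchangeable and independent of the data, $n^{-1}\sum_iw_i^2=1+O_P(n^{-1/2})$, and $\sup_nE|W_{1,n}|^m<\infty$.

Let $B$ be the smallest number such that $E[XX'1\{|X|>B\}]\preceq I_k/20$. Define $r_n\equiv E|X|^3/\sqrt n$ if $m=3$, and otherwise

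$$r_n\equiv\sum_{j=3}^{m-1}\frac{|E[X^{\otimes j}]|}{n^{j/2-1}}+\frac{E|X|^m}{n^{m/2-1}}+\frac{k^{1/4}B\log^{3/2}(2k)}{\sqrt n}.$$

**Assumption 4.3.** $\sup_{P\in\mathbf P_0}r_n\to0$.

The number $k$ counts sources of sampling noise, so known coordinates of $\beta(P)$ do not contribute to it. The remainders in Assumption 4.1 vanish when $\mathbb Y_n$ is a nonrandom affine function of a sample mean. Assumption 4.2 follows from the conditions that FSST place on the multipliers, and it covers the nonparametric, Bayesian, and score bootstraps. Assumption 4.3 holds in each of the following cases:

- **(a)** $E|X|^3\lesssim k^{3/2}$ and $k^3/n\to0$. Take $m=3$.
- **(b)** $E|X|^4\lesssim k^2$, $B^2\lesssim k$, and $k^2/n\to0$. Take $m=4$. This covers Example 2.1.
- **(c)** $X$ is symmetric, $E|X|^6\lesssim k^3$, $B^2\lesssim k$, and $k^{3/2}\log^3(2k)/n\to0$. Take $m=6$.
- **(d)** $\sup_{|u|=1}E\langle u,X\rangle^6\lesssim1$ and $k^{3/2}\log^3(2k)/n\to0$. Take $m=6$. This covers Example 2.2.

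For (b) and (c), use Bessel's inequality in the form $|E[X^{\otimes j}]|^2\le E|X|^{2j-2}$. For (d), let $\tilde X$ be an independent copy of $X$. Then $|E[X^{\otimes j}]|^2=E\langle X,\tilde X\rangle^j\lesssim k^{j/2}$ for $j\le5$, and Hölder's inequality gives $B^2\lesssim k$.

**Theorem 4.1.** *Let Assumptions 4.1–4.3 hold, let $\lambda_n\in[0,1)$ tend to zero, and set $\rho_n\equiv(1-\lambda_n^2)^{1/2}$. For any $P_n\in\mathbf P_0$ and any nonrandom convex sets $D_n\subseteq\mathbf R^k$,*

$$P_n(S_n\in D_n)=\gamma(D_n)+o(1),\qquad P^*(\rho_nS_n^*+\lambda_nS_n\in D_n)=\gamma(D_n)+o_P(1).$$

The shift $\lambda_nS_n$ has length of order $\lambda_n\sqrt k$, which may diverge. It does no harm because the theorem concerns one convex set at a time.

### 4.3 The Critical Value

Let $\mathcal J$ index the coordinates of $\beta(P)$ that are treated as known, with values $\beta_j$. FSST use a restricted estimator

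$$\hat\beta_n^{\rm r}\in\arg\min\big\{\hat H^{\rm i}(A\hat x_n^\star-b)\vee\hat H^{\rm i}(b-A\hat x_n^\star):\ b\in\mathcal C,\ b_j=\beta_j\text{ for }j\in\mathcal J\big\}.\tag{4}$$

Set $\hat\mu_n\equiv(0,\sqrt n\hat\beta_n^{\rm r})$. We study their critical value $\hat c_n$ and a new one, $\tilde c_n$:

$$\hat c_n\equiv\text{the conditional }1-\alpha\text{ quantile of }\hat H(\hat{\mathbb G}_n+\lambda_n\hat\mu_n),$$

$$\tilde c_n\equiv\text{the conditional }1-\alpha\text{ quantile of }\hat H\big(\sqrt{1-\lambda_n^2}\,\hat{\mathbb G}_n+\lambda_n\mathbb Y_n\big).$$

The corresponding tests are $\phi_n\equiv1\{T_n>\hat c_n\}$ and $\tilde\phi_n\equiv1\{T_n>\tilde c_n\}$.

For nonrandom weights $\omega^{\rm j}(\cdot,P)$, let $H_P$ be the associated function $H$, and define

$$h_P(g)\equiv H_P(\Gamma g+\mu_n(P)),\qquad \kappa_n\equiv\sup_{P\in\mathbf P_0}\kappa(h_P).$$

**Assumption 4.4.** (i) $H_P(\Gamma g)<\infty$ for all $g$. (ii) For some $\delta_n\ge0$ with $\delta_n\kappa_n\to0$, we have $(1+\delta_n)^{-1}\omega^{\rm j}(\cdot,P)\le\hat\omega^{\rm j}\le(1+\delta_n)\omega^{\rm j}(\cdot,P)$ for ${\rm j}\in\{{\rm e},{\rm i}\}$, w.p.a.1.

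**Assumption 4.5.** W.p.a.1, $(A\hat x_n^\star)_j=\beta_j$ and $\hat\omega^{\rm i}(\Pi_Re_j)=0$ for all $j\in\mathcal J$, where $e_j$ is the $j$th unit vector.

Under Assumption 4.4(i), Lemma 3.2 gives

$$\kappa_n\le\sup_{P\in\mathbf P_0}\sqrt{k/2}\le\sqrt p\qquad\text{for every }A.\tag{5}$$

Nonrandom weights satisfy Assumption 4.4(ii) with $\delta_n=0$. Assumption 4.5 concerns only $\phi_n$ and is vacuous when $\mathcal J$ is empty. It also holds when $\hat x_n^\star$ imposes the known coordinates and $\hat\Omega_n^{\rm i}$ is a sample standard deviation matrix of $A\hat x_n^\star$, as in the implementation of FSST.

We can now state our main result.

**Theorem 4.2.** *Let Assumptions 4.1–4.4 hold, let $\alpha\in(0,1)$, and let $\lambda_n\in[0,1)$ tend to zero.*

*(i) For every sequence of matrices $A$,*
$$\limsup_{n\to\infty}\sup_{P\in\mathbf P_0}E_P[\tilde\phi_n]\le\alpha.$$

*(ii) If also Assumption 4.5 holds and $\lambda_n\kappa_n\to0$, then*
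$$\limsup_{n\to\infty}\sup_{P\in\mathbf P_0}E_P[\phi_n]\le\alpha.$$
*In particular, $\sqrt p\,\lambda_n\to0$ suffices for every $A$.*

*(iii) Let $P_n\in\mathbf P_0$ and $M_n(\lambda)\equiv H_{P_n}(\Gamma G+\lambda\mu_n(P_n))$. If the Kolmogorov distance between $M_n(\lambda_n)$ and $M_n(1)$ tends to zero and $\limsup_nP(M_n(1)=0)<1-\alpha$, then $E_{P_n}[\tilde\phi_n]\to\alpha$.*

The first condition in (iii) is automatic when $\beta(P_n)=0$. It also holds for fixed $A$ and $P$ with $\ell_1$ weights when $\sqrt n\lambda_n\to\infty$, because slack inequalities then drop out of both variables. By (3), part (ii) extends to any data-dependent bandwidth bounded by $\lambda_n$.

**Remark 4.1.** Condition (2) implies our requirements on $\lambda_n$ and $\delta_n$. With $\ell_1$ weights, $h_P$ has the form in Lemma 3.2(ii), with $U\le H_P(\Gamma G)/\underline\sigma(P)$. Gaussian concentration therefore gives

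$$\kappa(h_P)\lesssim(\mathrm{med}(P)+\bar\sigma(P))^2/\underline\sigma^2(P).$$

Under the assumptions of FSST, $\mathrm{med}(P)+\bar\sigma(P)\lesssim\sqrt{\log(1+p)}$. Their Assumption 4.1 bounds the relative error of the weights by $O_P(a_n/\sqrt{\log(1+p)})$, where $a_n\le\xi_n$. So (2) yields $\lambda_n\kappa_n\to0$ and allows $\delta_n\kappa_n\to0$. Lemma 3.2(ii) also gives $\kappa_n\lesssim\log(1+N)$ when the programs have $N$ extreme points. ∎

**Remark 4.2.** Suppose $A$ has full row rank, $\hat x_n^\star=A^\dagger\hat\beta_n$, and the assumptions of FSST hold with $\Omega^{\rm i}(P)$ equal to the asymptotic standard deviation matrix of $\hat\beta_n$. Suppose also that the known coordinates of $\hat\beta_n$ have no sampling error. In their notation, $E|X|^3\le p^{3/2}M_{3,\Psi}^3$ and $|\Delta_n|+|\Delta_n^*|=O_P(\sqrt p\,a_n)$. The conditions that suffice for every $A$ compare as follows.

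| | FSST | Theorem 4.2 |
|---|---|---|
| Dimension | $M_{3,\Psi}^6\,p^8\log^8p/n\to0$ | $M_{3,\Psi}^6\,p^3/n\to0$, or one of (b)–(d) |
| Estimation errors | $a_np\sqrt{\log p}\to0$ | $a_np^{3/4}\to0$ |
| Bandwidth for $\phi_n$ | $\lambda_np\log p\to0$ | $\lambda_n\sqrt p\to0$ |
| Bandwidth for $\tilde\phi_n$ | not applicable | $\lambda_n\to0$ |
| Level | $\alpha<1/2$ | $\alpha<1$ |

For special matrices or other weights the two theorems need not be nested. We measure moments and remainders after standardization, and we use Assumption 4.5 for $\phi_n$. ∎

**Remark 4.3.** Estimated weights can limit the growth of $p$. In Example 2.1, square roots of the cell frequencies have relative error $O_P(\sqrt{p\log(2p)/n})$ by Bernstein's inequality, so $p^2\log(2p)/n\to0$ suffices for such diagonal weights. For an $\ell_1$ weight built from a full estimated matrix, the relative error is typically of order $p/\sqrt n$, and (5) then calls for $p^3/n\to0$. We do not know whether this last requirement is necessary. ∎

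## 5 Sharpness in a Block Model

### 5.1 The Model

Split $y\in\mathbf R^{3q}$ into $q$ blocks $y_{(j)}\in\mathbf R^3$, and define

$$F(y)\equiv\frac1q\sum_{j=1}^q\varphi(y_{(j)}),\qquad \varphi(u)\equiv\frac12\max_{l\le3}u_l+\frac16\sum_{l\le3}u_l .$$

The function $F$ is sublinear and strictly increasing in each coordinate, and $F(y+t\mathbf 1)=F(y)+t$. Let $\nu>0$ and $\varsigma>0$ be the mean and standard deviation of $\varphi(G)$. The cones

$$\mathcal C_1\equiv\{y:F(y)\le0\},\qquad \mathcal C_2\equiv\{(y,y_0):F(y)\le0,\ \max_ly_l\le y_0\}$$

are polyhedral with nonempty interior. Each therefore equals $\{Ax:x\ge0\}$ for some $A$ of full row rank.

In every design, $Z\in\mathbf R^{3q}$ has mean zero and identity covariance. We take $\hat\beta_n=\bar Z_n$ for $\mathcal C_1$, and $\hat\beta_n=(\bar Z_n,1)$ with the last coordinate known for $\mathcal C_2$. The null hypothesis is then true. We set $\hat x_n^\star=A^\dagger\hat\beta_n$ and use the studentized weight $\sum_{l\le3q}|t_l|$. The multipliers are either those of the nonparametric bootstrap or i.i.d. standard normal. Assumptions 4.1, 4.2, 4.4, and 4.5 hold with $X=Z$, $k=3q$, and no remainders.

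### 5.2 Rejection Probabilities

Let $z_\alpha$ be the $\alpha$ quantile of the standard normal distribution function $\Phi$. In parts (ii) and (iii) below, $Z=\sqrt q\,e_J\otimes\eta$, where $J$ is uniform on $\{1,\dots,q\}$ and independent of $\eta\in\mathbf R^3$. The law of $\eta$ does not depend on $n$.

**Theorem 5.1.** *Let $q\to\infty$ and $q/n\to0$.*

*(i) Use $\mathcal C_2$ with $Z\sim N(0,I_{3q})$, and let $q^{3/2}\log^3q/n\to0$. If $\sqrt q\,\lambda_n\to a\in(0,\infty]$, then*
$$E[\phi_n]\to\Phi(z_\alpha+a\nu/\varsigma)>\alpha.$$
*If moreover $\lambda_n\to0$, then $E[\tilde\phi_n]\to\alpha$.*

*(ii) Use $\mathcal C_1$ and normal multipliers. Let $\eta$ have i.i.d. bounded coordinates with a density and a positive third moment. If $q^2/n\to\infty$, then $E[\phi_n]\to1$ for every choice of $\lambda_n\in[0,1]$.*

*(iii) Use $\mathcal C_1$ with $\eta\sim N(0,I_3)$. If $q^{3/2}/n\to\infty$, then $E[\phi_n]\to1$ for every choice of $\lambda_n\in[0,1]$.*

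In part (i), Assumption 4.3 holds by case (d), so $\sqrt p\,\lambda_n\to0$ is the exact threshold for $\phi_n$. The rule of thumb of FSST is of order $(\log p\,\log\log n)^{-1/2}$, which gives $a=\infty$ when $p$ is a power of $n$. For a small power, all conditions of their theorem hold except the second part of (2).

The designs in parts (ii) and (iii) satisfy the moment conditions of cases (b) and (c), respectively. The growth condition in (b) is therefore sharp, and that in (c) is sharp up to logarithms.

## Appendix

*Proof of Lemma 3.1.* If $w$ exists, then $\langle t,y\rangle\le\langle t,w\rangle\le\tau\omega^{\rm i}(t)$ for $t\in\mathcal K$, so $H^{\rm i}(y)\le\tau$.

Conversely, $H^{\rm i}(y)\le\tau$ implies $\langle s,y\rangle\le\tau\omega^{\rm i}(s)$ for all $s\in\mathcal K$. The function

$$f(t)\equiv\inf_{s\in\mathcal K}\{\tau\omega^{\rm i}(t+s)-\langle s,y\rangle\},\qquad t\in R,$$

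is then sublinear and satisfies $|f|\le\tau\omega^{\rm i}$. By the Hahn–Banach theorem, there is $w\in R$ with $\langle t,w\rangle\le f(t)$ on $R$. This gives the bound on $w$. For $s\in\mathcal K$ it also gives $-\langle s,w\rangle\le f(-s)\le-\langle s,y\rangle$, and hence $y-w\in\mathcal C$. ∎

*Proof of Lemma 3.2.* Let $D\equiv\{h\le t\}$. Since $h(x/\theta)\le h(x)/\theta$ for $\theta\geq1$, we have $\{h\le\theta t\}\subseteq\theta D$. It therefore suffices to bound

$$\theta\frac{d}{d\theta}\gamma(\theta D)=\int_{\theta D}(k-|x|^2)\,d\gamma(x).\tag{A.1}$$

The right side is at most $\frac12E\big|k-|G|^2\big|\le\sqrt{k/2}$, which proves (i).

In (ii), $\theta D$ is a polyhedron containing the origin. By the divergence theorem, (A.1) equals $\sum_ld_l\gamma_l$. Here $\gamma_l$ is the Gaussian surface measure of the $l$th facet, and $d_l$ is the distance of its hyperplane from the origin. Consider the prisms erected outward on the facets. They are disjoint up to null sets, and the $l$th has measure

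$$\gamma_l\,(1-\Phi(d_l))/\Phi'(d_l)\ge\gamma_l/(1+d_l).$$

When $G$ lies in the $l$th prism, $U\ge d_l$. Hence $\sum_ld_l\gamma_l\le E[U(1+U)]$. ∎

We use three known bounds below. For convex $D\subseteq\mathbf R^k$, let $D^t$ and $D^{-t}$ be its outer and inner parallel sets at distance $t$. Then (Ball, 1993; Bentkus, 2003)

$$\gamma(D^t\setminus D^{-t})\lesssim k^{1/4}t.\tag{A.2}$$

By Pinsker's inequality,

$$d_{\rm TV}(N(0,\Sigma),N(0,I_k))\lesssim|\Sigma-I_k|.\tag{A.3}$$

Finally, if $\xi_i$ are independent and centered with covariances summing to the identity, Theorem 1.1 of Ling (2026) states that, for a universal constant $C_0$,

$$\sup_{D\text{ convex}}\Big|P\Big(\sum_i\xi_i\in D\Big)-\gamma(D)\Big|\le C_0\sum_iE|\xi_i|^3.\tag{A.4}$$

*Proof of Theorem 4.1.* We use two independent bootstrap draws, as in Hoeffding (1952) and Bücher and Kojadinovic (2019). Denote their centered multipliers by $w^{(1)}$ and $w^{(2)}$, and set

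$$a_i\equiv n^{-1/2}(1,w_i^{(1)},w_i^{(2)})',\qquad \Xi\equiv\sum_ia_ia_i'.$$

By exchangeability, $n^{-1}\sum_iw_i^{(1)}w_i^{(2)}=O_P(n^{-1/2})$. Since also $\sum_iw_i=0$, Assumption 4.2 gives $\Xi=I_3+O_P(n^{-1/2})$. Thus $\tilde a_i\equiv\Xi^{-1/2}a_i$ is defined w.p.a.1, and $\sum_i|\tilde a_i|^j=O_P(n^{1-j/2})$ for $3\le j\le m$.

Conditional on the multipliers, the vectors $\xi_i\equiv\tilde a_i\otimes X_i$ are independent and centered, and their covariances sum to $I_{3k}$. We claim that their sum is within $o_P(1)$ of $N(0,I_{3k})$, uniformly over convex sets. For $m=3$ this follows from (A.4).

For $m\ge4$ we apply Lemma A.1 below. The definition of $B$ gives $B^2\ge19k/20$ and $P(|X|>B)\le k/(20B^2)\le1/19$. With $V\equiv(X-\tilde X)/2$, it follows that

$$E[VV'1\{|V|>B\}]\preceq E[XX'1\{|X|\vee|\tilde X|>B\}]\preceq I_k/8.$$

Hence $E[VV'1\{|V|\le B\}]\succeq3I_k/8$. Let $L\equiv3\sum_i|\tilde a_i|^3=O_P(n^{-1/2})$, so that $\sum_i\tilde a_i\tilde a_i'1\{|\tilde a_i|\le L\}\succeq2I_3/3$. The hypothesis of Lemma A.1 then holds with $b=LB$. Because $|E[\xi_i^{\otimes j}]|=|\tilde a_i|^j|E[X^{\otimes j}]|$, Assumption 4.3 makes the bound in that lemma $o_P(1)$. This proves the claim.

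Assumption 4.3 implies $k/n\to0$. By (A.3), undoing the normalization by $\Xi$ costs $O_P(\sqrt{k/n})$. By (A.2), adding the remainders costs $o(1)$. Therefore $(S_n,S_n^{*(1)},S_n^{*(2)})$ is within $o(1)$ of $N(0,I_{3k})$, uniformly over convex sets. The first assertion follows.

Let $\pi_n$ be the conditional probability in the second assertion, and let $g(x)\equiv P(\rho_nG+\lambda_nx\in D_n)$. Both $E[\pi_n]$ and $E[\pi_n^2]$ are probabilities of convex events for the triple above. Hence

$$E[\pi_n]=E[g(G)]+o(1),\qquad E[\pi_n^2]=E[g(G)^2]+o(1).$$

We have $E[g(G)]=\gamma(D_n)$ because $\rho_n^2+\lambda_n^2=1$. Moreover, $g$ is $(\lambda_n/\rho_n)$-Lipschitz, so the Gaussian Poincaré inequality gives $\mathrm{Var}\,g(G)\le\lambda_n^2/\rho_n^2\to0$. Chebyshev's inequality completes the proof. ∎

*Proof of Theorem 4.2.* Fix a sequence $P_n\in\mathbf P_0$ and write $h\equiv h_{P_n}$. This function is finite, convex, and zero at the origin. We work on the events in Assumptions 4.1 and 4.4, whose complements have conditional probability $o_P(1)$. On them, $\hat H$ and $H_{P_n}$ agree up to the factor $1+\delta_n$. By (3),

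$$T_n\le(1+\delta_n)h(S_n),\qquad (1+\delta_n)\hat H(\rho_n\hat{\mathbb G}_n+\lambda_n\mathbb Y_n)\ge h(\rho_nS_n^*+\lambda_nS_n).$$

Fix $\epsilon\in(0,1-\alpha)$ and let $c$ be the $1-\alpha-\epsilon$ quantile of $h(G)$. The set $\{h<c\}$ is convex and has Gaussian measure at most $1-\alpha-\epsilon$. Theorem 4.1 therefore gives $(1+\delta_n)\tilde c_n\ge c$ w.p.a.1. For any $\theta_n\ge1$, another application of Theorem 4.1 yields

$$\begin{aligned}P_n(\theta_nT_n>\tilde c_n)&\le P\big(\theta_n(1+\delta_n)^2h(G)>c\big)+o(1)\\&\le\alpha+\epsilon+\kappa_n(\log\theta_n+2\delta_n)+o(1).\end{aligned}\tag{A.5}$$

The last step uses the definition of $\kappa_n$ when $c>0$ and is immediate when $c=0$. Taking $\theta_n=1$ and letting $\epsilon\downarrow0$ proves (i).

For (ii), apply Lemma 3.1 with $y=A\hat x_n^\star$ and $\tau=\hat H^{\rm i}(y)$. By Assumption 4.5, the resulting $w$ satisfies $w_j=\langle\Pi_Re_j,w\rangle=0$ for $j\in\mathcal J$. So $y-w$ is feasible in (4), with objective value at most $\tau$. Every minimizer therefore satisfies

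$$\hat H(\mathbb Y_n-\hat\mu_n)\le T_n .$$

By homogeneity, (3), and subadditivity,

$$\begin{aligned}\hat H(\hat{\mathbb G}_n+\lambda_n\hat\mu_n)&\ge\hat H(\rho_n\hat{\mathbb G}_n+\rho_n\lambda_n\hat\mu_n)\\&\ge\hat H(\rho_n\hat{\mathbb G}_n+\lambda_n\hat\mu_n)\\&\ge\hat H(\rho_n\hat{\mathbb G}_n+\lambda_n\mathbb Y_n)-\lambda_nT_n .\end{aligned}$$

Hence $\hat c_n\ge\tilde c_n-\lambda_nT_n$, and $\phi_n=1$ implies $(1+\lambda_n)T_n>\tilde c_n$. Part (ii) follows from (A.5) with $\theta_n=1+\lambda_n$.

For (iii), fix $\epsilon\in(0,\alpha)$ and let $c'$ be the $1-\alpha+\epsilon$ quantile of $M_n(1)=h(G)$. For large $n$ we have $c'>0$. Since $\kappa(h)<\infty$, the law of $h(G)$ has no positive atoms, so $P(h(G)>c')=\alpha-\epsilon$. By hypothesis, the convex set $\{g:H_{P_n}(\Gamma g+\lambda_n\mu_n)\le c'\}$ has Gaussian measure $1-\alpha+\epsilon+o(1)$. Theorem 4.1 gives $\tilde c_n\le(1+\delta_n)c'$ w.p.a.1. Because $T_n\ge h(S_n)/(1+\delta_n)$, we obtain

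$$E_{P_n}[\tilde\phi_n]\ge\alpha-\epsilon-2\kappa_n\delta_n-o(1).$$

Together with (i), this proves (iii). ∎

*Proof of Theorem 5.1.* The equality components vanish because $A$ has full row rank. Lemma 3.1 and the properties of $F$ give

$$H^{\rm i}(y)=0\vee F(y)\ \text{ for }\mathcal C_1,\qquad H^{\rm i}(y,y_0)=0\vee F(y)\vee\big(\max_ly_l-y_0\big)\ \text{ for }\mathcal C_2.$$

*Part (i).* W.p.a.1, $T_n=F(S_n)>0$, and $\sqrt q(T_n-\nu)/\varsigma$ converges in law to $N(0,1)$. Write $\sqrt n\,b=(y,\sqrt n)$ in (4). After multiplication by $\sqrt n$, the objective is $\|S_n-y\|_\infty$. Since $F$ is strictly increasing, the unique minimizer is $y=S_n-T_n\mathbf 1$. The bootstrap statistic is therefore

$$0\vee\big(F(S_n^*+\lambda_nS_n)-\lambda_nT_n\big)\vee\big(\max_l(S_n^*+\lambda_nS_n)_l-\lambda_nT_n-\lambda_n\sqrt n\big).$$

The last term is negative w.p.a.1, because the maximum is $O_P(\sqrt{\log q})$ and $\lambda_n\sqrt{n/\log q}\to\infty$.

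Suppose $a<\infty$, so that $\lambda_n^2=O(1/q)$. Apply Theorem 4.1 with bandwidth $\lambda_n/(1+\lambda_n^2)^{1/2}$ to the convex sets $\{F\le\nu+\varsigma x/\sqrt q\}$, for fixed $x\in\mathbf R$. This yields

$$\hat c_n=\nu+(\varsigma z_{1-\alpha}-a\nu)/\sqrt q+o_P(q^{-1/2}),$$

and the stated limit follows. The case $a=\infty$ follows because $\hat c_n$ is nonincreasing in $\lambda_n$, by (3). Finally, $M_n(\lambda_n)=M_n(1)=F(G)>0$ w.p.a.1, so Theorem 4.2(iii) gives the claim for $\tilde\phi_n$.

In parts (ii) and (iii), (3) shows that $\hat c_n$ is at most the conditional quantile of $0\vee F(S_n^*)$. We will also use the fact that an unconditional expansion of $F(S_n^*)$ as a constant plus an $o_P$ term carries over to its conditional quantiles.

*Part (ii).* Let $\zeta_i\in\mathbf R^3$ be i.i.d. with a density, mean zero, identity covariance, and finite third moments. The Edgeworth expansion (Bhattacharya and Rao, 1976, Theorem 20.1) gives

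$$E\varphi\Big(N^{-1/2}\sum_{i\le N}\zeta_i\Big)=\nu+\big(c_\zeta+o(1)\big)N^{-1/2},$$

where $c_\zeta$ is linear in the third moments of $\zeta$. Thus $c_\zeta=0$ for $\zeta_i=W_{i,n}\eta_i$. For $\zeta=\eta$, Gaussian integration by parts gives

$$c_\eta=\tfrac12E[\eta_1^3]\,E[\varphi(G)(G_1^3-3G_1)]=\tfrac14E[\eta_1^3]\,E[\Phi'(G_1)^2]>0.$$

Let $N_j$ be the number of observations in block $j$, and let $V_j\equiv qN_j/n$. Since $\sum_jV_j=q$,

$$1-\frac1q\sum_j\sqrt{V_j}=\frac1{2q}\sum_j(\sqrt{V_j}-1)^2=O_P(q/n).$$

Given the block labels, the blocks are independent, so $F(S_n)$ has conditional variance $O(1/q)$. Each $N_j$ diverges in probability, and the $o(1)$ term in the expansion is bounded. Because $q^{-1/2}=o(\sqrt{q/n})$, it follows that

$$F(S_n)=\nu+(c_\eta+o_P(1))\sqrt{q/n}.$$

The same argument gives $F(n^{-1/2}\sum_iW_{i,n}Z_i)=\nu+o_P(\sqrt{q/n})$. Centering the multipliers changes this by $O_P(n^{-1/2})$. Hence $T_n>\hat c_n$ w.p.a.1.

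*Part (iii).* Take numbers $w_1,\dots,w_n$ with $n^{-1}\sum_iw_i^2=1$, $n^{-1}\sum_iw_i^4\to\chi$, and $n^{-1}\sum_iw_i^6=O(1)$. Given the block labels, the blocks of $n^{-1/2}\sum_iw_iZ_i$ are independent $N(0,V_jI_3)$ vectors, where now $V_j\equiv(q/n)\sum_iw_i^21\{J_i=j\}$.

We have $E[V_j]=1$ and $\mathrm{Var}\,V_j=(\chi+o(1))q/n$. Rosenthal's inequality gives $E|V_j-1|^3=o(q/n)$. A Taylor expansion therefore yields

$$E\sqrt{V_j}=1-(\chi+o(1))\,q/(8n).$$

The $V_j$ are negatively associated (Joag-Dev and Proschan, 1983), so $q^{-1}\sum_j\sqrt{V_j}$ has variance at most $1/q$. The conditional variance of $F$ given the labels is $\varsigma^2/q$. Because $q^{-1/2}=o(q/n)$,

$$F\Big(n^{-1/2}\sum_iw_iZ_i\Big)=\nu-(\chi\nu+o_P(1))\frac q{8n}.$$

The test statistic corresponds to $\chi=1$. For the bootstrap, condition on the multipliers and normalize them, which costs $O_P(n^{-1/2})$. Then $\chi=4$ for the nonparametric bootstrap and $\chi=3$ for normal multipliers. Hence $T_n>\hat c_n$ w.p.a.1. ∎

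It remains to prove the auxiliary normal approximation. For a finite family of independent vectors $\xi_i\in\mathbf R^k$ with independent copies $\tilde\xi_i$, put

$$u_i\equiv(\xi_i+\tilde\xi_i)/2,\qquad v_i\equiv(\xi_i-\tilde\xi_i)/2,\qquad Q\equiv\sum_iE[v_iv_i'1\{|v_i|\le b\}].$$

**Lemma A.1.** *Let $m\ge4$, and let the $\xi_i$ be centered with covariances summing to $I_k$. Suppose $Q\succeq I_k/4$ for some $b\in(0,1]$. Set $\ell\equiv\log(ek/b)$ and*

$$\Lambda\equiv\sum_i\Big\{\sum_{j=3}^{m-1}|E[\xi_i^{\otimes j}]|+E|\xi_i|^m\Big\}.$$

*Then $S\equiv\sum_i\xi_i$ satisfies, with a constant depending only on $m$,*

$$\sup_{D\text{ convex}}|P(S\in D)-\gamma(D)|\lesssim\Lambda+k^{1/4}b\,\ell^{3/2}.$$

*Proof.* We may assume that $\Lambda\le1$ and $k^{1/4}b\,\ell^{3/2}\le c_0$ for a small constant $c_0$. Represent $\xi_i$ as $u_i+\epsilon_iv_i$, with independent random signs $\epsilon_i$. Set

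$$s\equiv512b^2,\qquad r\equiv\lceil2\ell\rceil,\qquad \varepsilon\equiv m(r+1)s\asymp b^2\ell.$$

Test functions $f$ are smooth, with $|f|\le1$ and bounded derivatives.

We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Let $V$ be a sum of independent positive semidefinite matrices with operator norm at most $b^2$, and suppose $E[V]\preceq\pi I_k$. Then

$$P\big(\|V-E[V]\|_{\rm op}>\pi/16\big)\le2k\,e^{-c\pi/b^2}.\tag{A.6}$$

*Step 1 (Integration by parts).* Call a random vector $Y$ *$J$-regular* if there is a random vector $\sigma$ with $E[\sigma\sigma']\preceq J^2I_k$ and $E\nabla f(Y)=E[\sigma f(Y)]$ for all $f$. For example, $\sqrt sG$ is $s^{-1/2}$-regular.

Let $Y$ be $J$-regular. Fix vectors $v_l$ with $|v_l|\le b$ such that $V\equiv\sum_lv_lv_l'$ satisfies $\pi I_k/16\preceq V\preceq\pi I_k$. We claim that the independent sum $Y^+\equiv Y+\sum_l\epsilon_lv_l+\sqrt sG$ is $(4\pi^{-1/2}+J/2)$-regular.

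Flipping $\epsilon_l$ and then absorbing the shift into $G$ gives

$$E[\epsilon_lf(Y^+)]=\int_0^1E\langle v_l,\nabla f(Y^+-2\theta\epsilon_lv_l)\rangle\,d\theta=E[(1+\Theta_l)\langle v_l,\nabla f(Y^+)\rangle],$$

where

$$1+\Theta_l\equiv\int_0^1\exp\big\{-2\theta\epsilon_l\langle v_l,G\rangle/\sqrt s-2\theta^2|v_l|^2/s\big\}\,d\theta.$$

We have $E[\Theta_l^2]\le e^{4b^2/s}-1\le1/64$. The variables $\Theta_l$ are independent of $(Y,\sigma)$. Hence $E\nabla f(Y^+)=E[\sigma^+f(Y^+)]$ with

$$\sigma^+\equiv V^{-1}\sum_lv_l\big(\epsilon_l-\Theta_l\langle v_l,\sigma\rangle\big).$$

For a unit vector $x$, put $c_l\equiv\langle V^{-1}x,v_l\rangle$, so that $\sum_lc_l^2\le16/\pi$. Then

$$E\Big\langle\sum_lc_l\Theta_lv_l,\ \sigma\Big\rangle^2\le J^2\pi\sum_lc_l^2E[\Theta_l^2]\le J^2/4.$$

The claim follows from the triangle inequality in $L^2$.

*Step 2 (Derivative bounds).* Take any family whose covariances sum to at most $I_k$ and for which $Q\succeq I_k/8$. We claim that $\bar f(x)\equiv Ef(x+\sum_l\xi_l+\sqrt\varepsilon G)$ satisfies $|\nabla^j\bar f|\lesssim1$ for $j\le m$.

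Independently give each index the label $(g,a)$, where $g\le m$ and $a\le r$, with probability $\pi_a\equiv1/(2ma^2)$. Otherwise leave it unlabeled. Let $V_{g,a}$ be the sum of $v_lv_l'$ over the indices with label $(g,a)$ and $|v_l|\le b$. We have $\pi_a/b^2\gtrsim\ell/c_0^2$. By (A.6), outside an event of probability $b^m$, every $V_{g,a}$ satisfies the hypothesis of Step 1 with $\pi=\pi_a$.

Condition on everything except $G$ and the signs of these indices. Split $\sqrt\varepsilon G$ into $m(r+1)$ independent pieces of variance $s$. For each $g$, start from one piece and apply Step 1 for $a=r,\dots,1$. This produces $m$ independent summands, each $J$-regular with

$$J\le2^{-r}s^{-1/2}+8\sum_{a\le r}2^{-a}\pi_a^{-1/2}\lesssim1.$$

Integrate by parts once in each of $j$ such summands. The $j$th derivative of the conditional expectation becomes $E[f(\cdot)\,\sigma_1\otimes\cdots\otimes\sigma_j]$, whose norm is at most $J^j$. On the exceptional event, the Gaussian pieces alone give the bound $b^{-j}$. Averaging proves the claim.

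*Step 3 (Replacement).* Consider a subfamily of the $\xi_i$ with sum $S'$, total covariance $\Sigma'$, and $Q\succeq I_k/6$. We claim that

$$d_{\rm TV}\big(S'+\sqrt\varepsilon G,\ N(0,\Sigma'+\varepsilon I_k)\big)\lesssim\Lambda.\tag{A.7}$$

Replace each $\xi_i$ in turn by a Gaussian vector $\zeta_i$ with the same covariance. At each stage Step 2 applies to the other summands. Indeed, omitting one summand lowers $Q$ by at most $b^2I_k$. A Gaussian summand can be split into many small pieces, whose contribution to $Q$ approaches $\mathrm{Var}(\xi_i)/2$.

Taylor's theorem bounds the total error by a multiple of $\Lambda$ plus the analogous quantity for the $\zeta_i$. The latter is also $\lesssim\Lambda$. Odd Gaussian moments vanish, and $E|\zeta_i|^m\lesssim E|\xi_i|^m$. For even $j$,

$$|E[\zeta_i^{\otimes j}]|\lesssim|\mathrm{Var}(\xi_i)|^{j/2}\le|E[\xi_i^{\otimes j}]|,$$

where the last step is Jensen's inequality applied to $\langle\xi_i,\tilde\xi_i\rangle$. This proves (A.7).

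*Step 4 (Lower bound).* Let $t\equiv C_1b\,\ell^{3/2}$ for a large constant $C_1$. If $x\notin D$, a separating hyperplane shows that $P(x+\sqrt\varepsilon G\in D^{-t})\le e^{-t^2/(2\varepsilon)}\le b$. By (A.7), (A.3), and (A.2),

$$P(S\in D)\ge P(S+\sqrt\varepsilon G\in D^{-t})-b\ge\gamma(D)-C(\Lambda+\varepsilon\sqrt k+k^{1/4}t).$$

This is of the required form.

*Step 5 (Upper bound).* Let $\pi\equiv16\ell\varepsilon\asymp b^2\ell^2$, and let the set $\mathcal I$ contain each index independently with probability $\pi$. Write $S=S_1+S_2+S_3$, where

$$S_1\equiv\sum_{i\notin\mathcal I}\xi_i,\qquad S_3\equiv\sum_{i\in\mathcal I}\epsilon_iv_i1\{|v_i|\le b\},$$

and $S_2$ is the rest. Condition on everything except the signs in $S_3$. By (A.6), the conditional covariance $V$ of $S_3$ satisfies $\pi I_k/8\preceq V\preceq\pi I_k$ outside an event of probability $b$. Off that event, let $\psi(x)$ be the distance from $S_1+S_2+x$ to $D$. This function is convex and 1-Lipschitz.

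Let $g_i$ be i.i.d. $N(0,1/(2\ell))$, and let $\bar g_i$ be $g_i$ clipped to $[-1,1]$. Then $E(g_i-\bar g_i)^2\le e^{-\ell}\le1/k$ and $V/(2\ell)\succeq\varepsilon I_k$. Summing over the indices that appear in $S_3$, two applications of Jensen's inequality give

$$E\psi(\sqrt\varepsilon G)\le E\psi\Big(\sum g_iv_i\Big)\le E\psi\Big(\sum\bar g_iv_i\Big)+\sqrt\pi\le E\psi(S_3)+\sqrt\pi.$$

By Talagrand's inequality for convex functions of signs (Ledoux, 2001), $\psi(S_3)$ differs from its mean by more than $t$ with probability at most $Ce^{-ct^2/\pi}\le b$. Gaussian concentration gives the same bound for $\psi(\sqrt\varepsilon G)$. If $E\psi(S_3)>t$, then $P(\psi(S_3)=0)\le b$. Otherwise $P(\psi(\sqrt\varepsilon G)\le3t)\ge1-b$. Averaging over the conditioning variables, we obtain

$$P(S\in D)\le P(S_1+S_2+\sqrt\varepsilon G\in D^{3t})+2b.\tag{A.8}$$

Given $\mathcal I$, the vectors $S_1$ and $S_2$ are independent. The matrix $\Sigma_{\mathcal I}\equiv\sum_{i\in\mathcal I}\mathrm{Var}(\xi_i)$ satisfies

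$$E|\Sigma_{\mathcal I}|^2\le\pi^2k+\pi\sum_i|\mathrm{Var}(\xi_i)|^2\le\pi^2k+\pi\Lambda.$$

When $|\Sigma_{\mathcal I}|\le1/6$, (A.7) applies to $S_1$. By (A.3) and Markov's inequality, the probability on the right of (A.8) is therefore at most

$$E[\Psi(S_2)]+C(\Lambda+\pi\sqrt k+\sqrt\pi),\qquad \Psi(x)\equiv\gamma(D^{3t}-x).$$

The function $\Psi$ is smooth, 1-Lipschitz, and log-concave by Prékopa's theorem. Let $x_0$ be a unit vector parallel to $\nabla\Psi(0)$, chosen arbitrarily if this gradient is zero. Log-concavity gives $\Psi\le\Psi(0)$ on the hyperplane orthogonal to $x_0$. Hence $\Psi(x)\le\Psi(0)+|\langle x_0,x\rangle|$ for all $x$. Since $E\langle x_0,S_2\rangle^2\le\pi$, we conclude that $E[\Psi(S_2)]\le\gamma(D^{3t})+\sqrt\pi$. The upper bound now follows from (A.2). ∎
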